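\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\IY}{\mathcal{I}_{\mathbf{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{Short Proofs for the Information Source Estimator with Sparse Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of finding the source of a heterogeneous susceptible-infected-recovered (SIR) process on a tree from a sparse sample of the infected nodes. Zhu and Ying showed that the sample path based estimator is a Jordan infection center, and that with high probability it lies within a constant distance of the source. We give short, self-contained proofs of both results. For the first, one formula turns any sample path into a path that starts at a center and is at least as likely. For the second, a one-slot generating function inequality replaces all auxiliary branching processes, couplings and limit theorems. It also gives a bound that is uniform over trees and recovery probabilities. Finally, we show that the first result needs a rule for breaking ties, while for nondegenerate parameters the second does not.
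\end{abstract}

\section{Introduction}

This paper concerns the search for the node at which a rumor or an epidemic began, when only some of the currently infected nodes are known. Zhu and Ying \cite{ZY13} studied this problem under a heterogeneous SIR model. Their estimator is the source of the most likely sample path that agrees with the observation. They gave two main results for infinite trees. First, the estimator is a Jordan infection center, that is, a node whose largest distance to an observed node is minimal. Second, with high probability its distance from the true source is bounded, however large the outbreak is.

The proof of the first result in \cite{ZY13} uses an induction over infection topologies to find the best duration, a comparison of adjacent sources, and a descent to the center. Each of these steps relies in part on \cite{ZY12}. We replace them by a single modification of the sample path, which we check factor by factor.

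The proof of the second result in \cite{ZY13} follows the infection level by level. A level can be reached arbitrarily late, so that proof introduces a process with deadlines and then lets the deadline tend to infinity. It also uses a coupling with a Galton--Watson process and the theorem that such a process either dies or explodes. We instead stop the infection at a fixed \emph{time} and count the susceptible nodes that have an infected neighbor. One elementary inequality for these nodes gives every estimate we need on the spreading. Neither of our proofs invokes an outside result.

\subsection{Related Works}

The sample path approach comes from \cite{ZY12}, which treats homogeneous parameters and complete snapshots. Luo, Tay and Leng proved that a Jordan center is optimal for the SI model with limited observations \cite{LTL13} and for several other models \cite{LTL14}. They too optimize the duration, compare neighbors and descend. Pattathil, Karamchandani and Shah \cite{PKS17} studied the persistence of the Jordan center on regular trees. They argue directly for the independent cascade model, and rely on the branching argument of \cite{ZY12} for the discrete SI model.

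Several of our ingredients are borrowed. Lemma~\ref{lem:center} is a standard fact about tree centers, with versions in \cite{ZY12,LTL13}. Shifting a sample path in time and reversing an edge appear in \cite{ZY12}. The closest earlier explicit construction that we know is the ``latest infection path'' of \cite{LTL13}, for a fixed source in the SI model. The idea that two branches growing at unit speed confine the center is from \cite{ZY12,ZY13}. Bounding a population through its generating function is classical \cite{Har63}. Our contribution is the truncation formula \eqref{eq:cut} and the fixed-time argument of Section~\ref{sec:proof2}.

\section{A Heterogeneous SIR Model}

We use the model of \cite{ZY13}. Let $G=(\mathcal V,\mathcal E)$ be an undirected tree with finite degrees and graph distance $d$. Each edge has an infection probability $q_{uv}=q_{vu}$, and each node has a recovery probability $p_v$.

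At time $0$ the source is infected and all other nodes are susceptible. In each time slot, every node that is infected at the start of the slot contacts each of its susceptible neighbors and then tries to recover. A contact from $u$ to $v$ infects $v$ with probability $q_{uv}$, and $u$ recovers with probability $p_u$. All these trials are independent, and recovery is permanent.

We root the tree at the source. A node can then be contacted only by its parent, and the infection advances at most one hop per slot.

\section{Problem Formulation}

A \emph{sample path} $\X[0,t]$ lists the states of all nodes at times $0,\dots,t$. Its probability is computed given its source. The true process starts at $v^*$, and at a fixed but unknown time a subset $\IY$ of the infected nodes is observed. A sample path is \emph{consistent} if every node of $\IY$ is infected at its final time. The \emph{sample path based estimator} $v^\dag$ is the source of an \emph{optimal} sample path, meaning one that attains
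\begin{equation}\label{eq:opt}
\max\{\Pr(\X[0,t]) : t\ge0,\ \X[0,t]\text{ consistent}\}.
\end{equation}

For $\IY\neq\emptyset$, define the observed infection eccentricity and its minimum by
\[
\tilde e(v)=\max_{y\in\IY}d(v,y),\qquad r=\min_{v\in\mathcal V}\tilde e(v).
\]
The nodes with $\tilde e(v)=r$ are the \emph{Jordan infection centers}, or \emph{centers} for short. Ties in \eqref{eq:opt} are not discussed in \cite{ZY13}. If several sources tie, we let $v^\dag$ be one of smallest eccentricity among them. Section~\ref{sec:ties} explains why a rule is needed and treats arbitrary rules.

The sampling is \emph{unbiased} if there is a function $\eta$, with $\eta(M)\to0$ as $M\to\infty$, such that
\begin{equation}\label{eq:unbiased}
\Pr(B\cap\IY=\emptyset\mid\X[0,t])\le\eta(M)
\end{equation}
for every snapshot time $t$ and every set $B$ of at least $M$ nodes that are infected at time $t$. For instance, if infected nodes report independently, each with probability at least $\delta>0$, we can take $\eta(M)=(1-\delta)^M$.

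\section{Main Results}

\subsection{Main result 1: The estimator is a Jordan infection center}

The following is Theorem 1 of \cite{ZY13}, where $\arg\min$ is misprinted as $\arg\max$.

\begin{thm}\label{th:center}
If $\IY\ne\emptyset$, then the maximum in \eqref{eq:opt} is attained by a sample path of duration $r$ that starts at a Jordan infection center. Hence
\[
v^\dag\in\arg\min_{v\in\mathcal V}\tilde e(v).
\]
\end{thm}

The proof has two steps.

1) In any consistent path, the center nearest to the source is infected at least $r$ slots before the end.

2) We release a unit-speed wave from this center $r$ slots before the end, and postpone each infection until the wave has arrived. This only deletes trials, so it cannot lower the probability.

\subsection{Main result 2: An $O(1)$ bound on the distance to the source}

The following contains Theorem 2 of \cite{ZY13}.

\begin{thm}\label{th:distance}
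Suppose that every node has at least $g$ children, that $q_{uv}\ge q$ on every edge, that $gq>1$, and that the sampling is unbiased. For each $\epsilon\in(0,1)$ there is a constant $d_\epsilon$, depending only on $\epsilon,g,q$ and $\eta$, with the following property. For every snapshot time $t$, conditionally on $\IY\neq\emptyset$, with probability at least $1-\epsilon$ all Jordan infection centers are within distance $d_\epsilon$ of $v^*$. In particular, so is $v^\dag$.
\end{thm}

Call a node \emph{exposed} if it is susceptible and its parent is infected. The key steps are as follows.

1) At a large fixed time $K$, the number of exposed nodes is likely to be either zero or large.

2) If it is large, two disjoint groups of exposed nodes are each likely to pass the infection at unit speed to an observed node.

3) In both cases every center is within $2K$ hops of $v^*$.

The proof needs no upper bound on the degrees and no condition on the $p_v$. It also avoids the additional hypothesis of \cite[Lemma 6]{ZY13}, that the probability of infecting some child before the deadline is bounded away from one. Under independent reporting it gives $d_\epsilon=O(\log(1/\epsilon))$ as $\epsilon\to0$.

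\subsection{Discussion: Ties}\label{sec:ties}

Theorem~\ref{th:center} cannot be strengthened to say that \emph{every} optimal path starts at a center. Take the $4$-regular tree with all probabilities equal to $1/2$, so that a path with $n$ trials has probability $2^{-n}$. Observe a node $c$ and two nodes at distance $5$ from $c$ in different branches. Then $c$ is the only center, and some optimal path starts at $c$ and has duration $5$.

Let $s$ be a neighbor of $c$ whose branch contains no observed node. Since $c$ stays infected, this branch and the edge $cs$ together use at least five trials. Indeed, either $c$ contacts $s$ five times, or $s$ is infected early enough to make three contacts and a recovery trial. We may therefore assume that $s$ is infected in slot $1$, infects nobody and recovers in slot $2$, which uses exactly five trials.

Now start at $s$ instead. Let $s$ infect only $c$ and recover in slot $1$, and run the rest of the path one slot later. The number of trials is the same, so $s$ is also an optimal source, although $\tilde e(s)=6$.

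Thus the strict inequality in \cite[Lemma 4]{ZY13} can be an equality. The correct assertion is that a center is optimal, which is also the form used in \cite{LTL14}. The distance bound nevertheless holds for every way of breaking ties.

\begin{prop}\label{pr:ties}
In Theorem~\ref{th:distance}, assume also that all $p_v$ and $q_{uv}$ lie in $(0,1)$. Then its conclusion holds for the sources of all optimal paths, with a constant that may depend on the rooted tree and its parameters but not on $t$.
\end{prop}

Some such assumption is necessary: if all $q_{uv}=1$ and all $p_v=0$, every node is an optimal source. The proposition is not used in the proofs of the two theorems.

\section{Proofs}

\subsection{Proof of Theorem \ref{th:center}}

Write $[u,v]$ for the segment of the tree that joins $u$ and $v$.

\begin{lemma}[Nearest Center]\label{lem:center}
Let $s$ be a node and $c$ a center nearest to $s$. There is a node $y\in\IY$ with $d(c,y)=r$ and $c\in[s,y]$.
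\end{lemma}

\begin{proof}
This is clear if $s=c$. Otherwise the neighbor $u$ of $c$ on $[s,c]$ is not a center, so $d(u,y)\ge r+1$ for some $y\in\IY$. Since $d(c,y)\le r$, the node $y$ lies on the same side of the edge $uc$ as $c$, and $d(c,y)=r$.
\end{proof}

We describe a sample path by two numbers per node. The \emph{age} $b_v$ is the final time minus the infection time of $v$. Any negative age means that $v$ is never infected. The \emph{lifetime} $R_v\ge1$ is the number of slots from infection to recovery. Any value $R_v>b_v$ means that $v$ has not recovered. Thus $v$ is infected at the final time exactly when $0\le b_v<R_v$.

Such integers describe a path with source $s$ and duration $b_s\ge0$ exactly when each $v\neq s$ with $b_v\ge0$, and its parent $u$, satisfy
\begin{equation}\label{eq:valid}
1\le b_u-b_v\le R_u .
\end{equation}
We then say that the edge $uv$ \emph{transmits} with \emph{delay} $b_u-b_v$.

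On a tree, the path determines the outcome of every trial that is made. Its probability is therefore a product with one factor for each node and each edge. With $b^+=\max(b,0)$, the factor of a node $v$ is
\begin{equation}\label{eq:node}
\begin{cases}
(1-p_v)^{R_v-1}p_v, & R_v\le b_v,\\
(1-p_v)^{b_v^+}, & R_v>b_v,
\end{cases}
\end{equation}
and the factor of the edge from a parent $u$ to its child $v$ is
\begin{equation}\label{eq:edge}
\begin{cases}
(1-q_{uv})^{b_u-b_v-1}q_{uv}, & b_v\ge0,\\
(1-q_{uv})^{\min(R_u,b_u^+)}, & b_v<0.
\end{cases}
\end{equation}

\begin{lemma}[Truncation]\label{lem:cut}
Let $(b,R)$ be a consistent path with source $s$, and let $c$ be a center nearest to $s$. Put
\begin{equation}\label{eq:cut}
b'_v=\min\{b_v,\ r-d(c,v)\}.
\end{equation}
Then $(b',R)$ is a consistent path with source $c$ and duration $r$. Each of its factors is at least the corresponding factor of $(b,R)$.
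\end{lemma}

\begin{proof}
By Lemma~\ref{lem:center}, the infection travels at least $r$ hops beyond $c$. Hence $b_v\ge r$ for all $v\in[s,c]$, and in particular $b'_c=r$.

Consider an edge $uv$ with $u$ nearer to $c$ than $v$. Unless the edge lies on $[s,c]$, the node $u$ is also the parent of $v$ in the old path. There are three cases.

{\bf Case 1:} $b'_v\ge0$. Then $b_v\ge0$ and the edge transmits in the old path, say with delay $k\ge1$. If it lies on $[s,c]$, then $b'_u-b'_v=1$. If not, then $k\le R_u$, and moving from $v$ to $u$ raises the two entries of the minimum in \eqref{eq:cut} by $k$ and by $1$. Either way,
\[
1\le b'_u-b'_v\le\min(k,R_u).
\]
This proves \eqref{eq:valid} for the new path. The delay has not grown and $q_{uv}=q_{vu}$, so the edge factor has not decreased.

{\bf Case 2:} $b'_v<0$ and $b'_u\le0$. The new edge factor is $1$.

{\bf Case 3:} $b'_v<0$ and $b'_u\ge1$. Then $d(c,v)=d(c,u)+1\le r$, so $b_v<0$, and the edge is not on $[s,c]$. Both factors are given by the second line of \eqref{eq:edge}, and $b'_u\le b_u$.

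The node factor \eqref{eq:node} cannot decrease when the age is lowered, since the same sequence of recovery trials is stopped earlier. Finally, each $y\in\IY$ has $0\le b_y<R_y$ and $d(c,y)\le r$. So $0\le b'_y<R_y$, and the new path is consistent.
\end{proof}

Only finitely many paths of duration $r$ start at a center. By Lemma~\ref{lem:cut}, a most likely consistent one among them attains \eqref{eq:opt}. This proves Theorem~\ref{th:center}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:distance}}\label{sec:proof2}

We may take $g$ to be an integer. The function $1-q+qz^g-z$ vanishes at $z=1$, where its derivative is $gq-1>0$. So we can fix $z,\lambda\in(0,1)$ with
\[
1-q+qz^g=\lambda z.
\]

\begin{lemma}[One-Slot Inequality]\label{lem:slot}
Let $A$ be a set of nodes exposed at time $k$, chosen as a function of $\X[0,k]$. Let $B$ consist of the members of $A$ that are infected in slot $k+1$. Then
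\[
\E\big[z^{g|B|}\,\big|\,\X[0,k]\big]\le(\lambda z)^{|A|}.
\]
The nodes of $B$ have at least $g|B|$ children, all exposed at time $k+1$.
\end{lemma}

\begin{proof}
The members of $A$ are infected independently, each with probability at least $q$. So the expectation is at most $(1-q+qz^g)^{|A|}$. The last claim holds because a node neither recovers nor makes contacts in the slot in which it is infected.
\end{proof}

Let $M$ and $K$ be positive integers, to be chosen below, and put $d_\epsilon=2K$. If $\IY\ne\emptyset$ and no infection occurs after time $K$, then every center $c$ satisfies
\begin{equation}\label{eq:small}
d(c,v^*)\le\tilde e(c)+\tilde e(v^*)\le2\tilde e(v^*)\le2K.
\end{equation}
This settles the case $t\le K$, so assume $t>K$.

{\bf Step 1: None or many are exposed.} Let $N_k$ be the number of exposed nodes at time $k$, so that $N_0\ge1$. Once $N_k=0$, no further infection occurs and the number stays zero. Lemma~\ref{lem:slot}, applied to all exposed nodes, gives
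\[
\E\big[z^{N_{k+1}}\,\big|\,\X[0,k]\big]\le(\lambda z)^{N_k}.
\]
Hence $\E[z^{N_k}]$ is nonincreasing in $k$, and
\[
\E\big[z^{N_{k+1}}\mathbf 1_{\{N_{k+1}>0\}}\big]\le\lambda\,\E\big[z^{N_k}\mathbf 1_{\{N_k>0\}}\big].
\]
Markov's inequality now yields
\begin{align}
\Pr(N_K=0)&\le z,\label{eq:dead}\\
\Pr(0<N_K<4gM)&\le\lambda^Kz^{-4gM}.\label{eq:few}
\end{align}

{\bf Step 2: Two fast branches are observed.} Condition on a history $\X[0,K]$ with $N_K\ge4gM$, and choose disjoint sets $A,A'$ of $2gM$ exposed nodes each. Let $B_{K+1}$ consist of the members of $A$ infected in slot $K+1$. For $k>K$, let $B_{k+1}$ consist of the children of $B_k$ infected in slot $k+1$. Repeated use of Lemma~\ref{lem:slot} gives
\[
\E\big[z^{g|B_t|}\big]\le\dots\le\E\big[z^{g|B_{K+1}|}\big]\le z^{2gM},
\]
so $\Pr(|B_t|<M)\le z^{gM}$. All nodes of $B_t$ are infected at time $t$. By \eqref{eq:unbiased}, the set $B_t$ contains an observed node $y$, except with probability at most $z^{gM}+\eta(M)$. In the same way $A'$ yields an observed node $y'$.

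{\bf Step 3: The two branches confine the centers.} Suppose that $y$ and $y'$ exist. They lie in the subtrees rooted at some $w\in A$ and $w'\in A'$. These subtrees are disjoint, because one exposed node cannot descend from another. So a given center $c$ lies outside one of them, say that of $w$.

The parent $u$ of $w$ is infected at time $K$, so $d(u,v^*)\le K$. Also $u\in[c,y]$ and $d(u,y)=t-K$. Therefore
\[
d(c,u)+t-K=d(c,y)\le\tilde e(c)\le\tilde e(v^*)\le t.
\]
It follows that $d(c,u)\le K$, and so $d(c,v^*)\le2K$.

{\bf Step 4: Choice of constants.} Put
\[
\beta=\lambda^Kz^{-4gM}+2z^{gM}+2\eta(M).
\]
By \eqref{eq:few} and Step 2, outside an event of probability at most $\beta$, either $N_K=0$ or both $y$ and $y'$ exist. Together with \eqref{eq:dead}, this gives $\Pr(\IY\neq\emptyset)\ge1-z-\beta$. By \eqref{eq:small} and Step 3, the probability that $\IY\ne\emptyset$ and some center is more than $2K$ hops from $v^*$ is at most $\beta$.

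Choose first $M$ and then $K$ so that $\beta\le\epsilon(1-z)/2$. The conditional probability of failure is then at most
\[
\frac{\beta}{1-z-\beta}\le\epsilon .
\]
These choices depend only on $\epsilon,g,q$ and $\eta$. If $\eta(M)=(1-\delta)^M$, both $M$ and $K$ can be taken to be $O(\log(1/\epsilon))$. The claim about $v^\dag$ follows from Theorem~\ref{th:center}. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:ties}}

Let $(b,R)$ be an optimal path whose source $s$ is not a center. Let $c$ be a center nearest to $s$, let $u$ be its neighbor on $[s,c]$, and let $D$ be the component of $G-c$ that contains $u$.

All factors are positive, so by optimality the truncation \eqref{eq:cut} changes none of them. A transmitting edge has a factor less than $1$. It must therefore fall under Case 1 of Lemma~\ref{lem:cut} and keep its delay. Hence $b_v-b'_v$ is constant along transmitting edges off $[s,c]$. This difference is positive on $[s,u]$, so
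\begin{equation}\label{eq:strict}
0\le b'_v<b_v\quad\text{for all $v\in D$ with $b_v\ge0$.}
\end{equation}
If such a node $v$ were observed, its factor $(1-p_v)^{b_v}$ would strictly increase. Thus $D$ contains no observed node.

Let $W$ be the product of the factors of $D$ and of the edge $uc$. There are no leaves, and every node except possibly $v^*$ has degree at least three. So $D$ contains at least $d(s,c)-1$ disjoint infinite rays that start on $[s,u]$ and leave $[s,c]$ at once. By \eqref{eq:strict}, the last node that the infection reaches on each ray has positive age, so it makes a failed contact along the ray. Hence $W\le(1-q)^{d(s,c)-1}$.

We can instead start at $u$, let it infect only $c$ and recover in slot $1$, and keep all ages and lifetimes outside $D$. This path is consistent, so optimality gives
\[
0<p_u\,q_{uc}\!\!\prod_{x\ne c:\,ux\in\mathcal E}\!\!(1-q_{ux})\le W\le(1-q)^{d(s,c)-1}.
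\]
This bounds $d(s,c)$ in terms of the pair $(u,c)$. Only finitely many adjacent pairs have $d(c,v^*)\le d_\epsilon$, so the proposition follows from Theorem~\ref{th:distance}. \hfill$\square$

\section{Conclusion}

We gave elementary proofs of both main results of \cite{ZY13}. A Jordan infection center is an optimal source because truncating the ages at $r-d(c,v)$ only deletes trials. It is close to the true source because of a one-slot inequality for the exposed nodes. The resulting distance bound depends only on the error probability, the lower bounds $g$ and $q$, and the sampling function $\eta$.

\end{document}
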